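# Assume-Guarantee Learning of Automata Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn a network of synchronizing finite automata when a test reveals only whether all of them accepted. The product automaton is exponentially large, and under arbitrary input distributions the problem is cryptographically hard. To our knowledge, its complexity under the uniform distribution has remained open. We give a membership-query algorithm whose running time is polynomial in the number and size of the components. It works under every known distribution generated by a small probabilistic automaton, which serves as a *contract* with the environment. We obtain a guarantee for each component while treating the rest of the network as an adversary, and then combine the local guarantees. The method also learns automata agnostically. Under product distributions on the Boolean cube, it learns intersections and majorities of polynomially many halfspaces in polynomial time.

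## 1 Introduction

A network of $n$ automata with $m$ states each can be learned by running Angluin's (1987) algorithm on its product, which may have $m^n$ states. Angluin and Kharitonov (1995) showed that, under cryptographic assumptions, no polynomial-time learner handles all input distributions. For Boolean formulas, such hardness persists under the uniform distribution (Kharitonov 1993). For conjunctions of clauses, the uniform case is easy (Jackson 1997). Conjunctions of automata were left undecided by both results. *Can a network be learned from system-level tests, in time polynomial in its components, when its inputs are uniform or follow some other finite-state model?*

We show that it can. Our approach resembles the assume-guarantee reinforcement learning of Kazemi et al. (2024). They avoid the product by solving a local problem against worst-case neighbors, expressing assumptions as automata, and deriving a global bound from the local ones. Their setting is controller synthesis, while ours is learning with queries.

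As an example, take a plant in which $n$ interlocks listen to one command bus. Each is a small state machine that may trip. A tester submits a schedule of commands and is told whether it ran without a trip. The tester has a statistical model of the schedules used in practice and wants to predict which will succeed.

Learning one interlock at a time is circular. A test is informative about the first interlock only if the others accept, and we cannot tell whether they do until we have learned them. Nor are the others a small perturbation, since they may cause nearly all failures.

We break the circle by assuming nothing about them. Our local learner receives an *arbitrary* bounded function. If any small automaton is noticeably correlated with it, the learner finds an explicit function that is also correlated with it. Applying this learner repeatedly to the current prediction error gives a forecast that no single component can expose as biased. A short argument shows that such a forecast predicts the conjunction.

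The closest learning algorithm is Jackson's Harmonic Sieve, which also combines weak correlations. It finds them in the Fourier spectrum, where even a counter modulo three has only exponentially small nonconstant coefficients. We replace the Fourier basis by one learned a time step at a time. This step adapts the matrix-product-state learner of Bakshi et al. (2025) from quantum measurements to classical queries.

**Contributions.**

1. We learn conjunctions and weighted votes of deterministic automata in fully polynomial time under any known finite-state contract (Theorem 3).
2. We learn a single automaton to error $\mathrm{opt}+\varepsilon$ under arbitrary label noise, also in fully polynomial time (Theorem 3).
3. We extend the method to feedback networks with regular guarantees, and to random components in polynomial time for each fixed accuracy (Theorems 4 and 5).
4. We show that removing the contract, or allowing unrestricted feedback, makes the problem hard (Theorem 6).
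5. We derive polynomial-time query algorithms for three problems about halfspaces (Section 4).

The proof of the local guarantee is in Appendix A.

## 2 Problem Statement

Words have length $T$ over a finite alphabet $\Sigma$. A real function $g$ of $T$ coordinates defines, for each $t$, a matrix $g(x,y)$ indexed by the first $t$ and last $T-t$ coordinates. The *rank* of $g$ is the largest rank of these matrices. Rank is subadditive under sums and submultiplicative under pointwise products.

Running times count real arithmetic operations, with symmetric eigendecomposition as a polynomial-time primitive. The analysis tolerates inverse-polynomial error in the matrices being diagonalized and uses no eigenvalue gap.

### 2.1 Network of Automata

**Definition 1 (Component).** A component has at most $m$ states, an initial state, a set of accepting states, and a stochastic transition matrix for every letter and time step. We identify it with its acceptance probability $g:\Sigma^T\to[0,1]$. It is *deterministic* if all transition probabilities are 0 or 1.

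Conditioning on the state at time $t$ shows that both $g$ and $1-g$ have rank at most $m$.

**Definition 2 (Network).** A network runs components $g_1,\dots,g_n$ on the same word with independent coins, and accepts if they all do. Its acceptance probability is $f=\prod_i g_i$.

This covers synchronization on shared actions. A component ignores letters outside its own alphabet, and refuses an action by entering a rejecting sink.

### 2.2 Coarse Model of the Environment

**Definition 3 (Contract).** A contract has $c$ states, an initial state, and probabilities $\kappa_t(a,q'\mid q)$ of emitting letter $a$ and moving from $q$ to $q'$ at time $t$. We write $\mathcal D$ for the resulting distribution on $\Sigma^T$.

Product distributions have $c=1$. Other examples are their mixtures, hidden Markov models, and the uniform distribution on the length-$T$ words accepted by a $c$-state deterministic automaton.

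### 2.3 Problem Definition

Some restriction on the input distribution is needed.

**Theorem 1 (Angluin and Kharitonov 1995).** If deciding quadratic residuosity, inverting RSA, or factoring Blum integers is intractable, then finite intersections of deterministic automata cannot be predicted in polynomial time with membership queries under arbitrary distributions.

**Assumption 1.** The learner knows $\Sigma$, $T$, the bounds $n$ and $m$, and the contract. A query $w$ returns a fresh bit with mean $f(w)$. The local alphabets, states and verdicts are hidden.

**Problem 1 (Compositional Learning).** Given a network of deterministic components, output with probability $1-\delta$ a polynomial-time predictor $h$ such that
$$\Pr_{w\sim\mathcal D}[h(w)\ne f(w)]\le\varepsilon,$$
in time polynomial in $n,m,c,T,|\Sigma|,1/\varepsilon$ and $\log(1/\delta)$.

Throughout, $\varepsilon,\delta\in(0,1)$. Predictors may be randomized, and probabilities and expectations include their coins. Ours are deterministic when $c=1$.

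**Remark 1.** The true environment need not match the contract exactly. If its distribution is at most $C\mathcal D$ pointwise, the error is at most $C\varepsilon$.

## 3 Assume-Guarantee Learning

A *forecast* is a polynomial-time algorithm that maps a word to a number $p\in[0,1]$. The local guarantee for a component $g$ is that the error $f-p$ is nearly uncorrelated with $g$. The next theorem provides this guarantee for all components at once. It places no condition on $f$, so the rest of the network may behave arbitrarily.

**Theorem 2 (Local Guarantees).** Let $f:\Sigma^T\to[0,1]$ be any function that can be queried as in Assumption 1. Given $M\ge1$ and $\gamma,\theta\in(0,1)$, one can compute a forecast $p$ in time
$$\mathrm{poly}(T,|\Sigma|,c,M,1/\gamma,\log(1/\delta))$$
such that the following holds with probability $1-\delta$. With $h=\mathbf 1[p\ge\theta]$,
$$\big|\mathbb E[(f-p)\,\omega\, g]\big|\le\gamma\,\|g\|_\infty \tag{1}$$
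for every $\omega\in\{1,h,hp\}$ and every $g$ of rank at most $M$.

We now combine these guarantees. A Boolean function $f$ is a *vote of weight $W$* over $g_1,\dots,g_n$ if there is a sum $s=a_0+\sum_i a_ig_i$ with $\sum_{i\ge0}|a_i|\le W$ such that $s\ge1$ where $f=1$ and $s\le-1$ where $f=0$. For Boolean $g$, let
$$\mathrm{err}(g)=\mathbb E[f+g(1-2f)]$$
be the probability that $g$ disagrees with the answer to a query.

**Theorem 3 (Composition).** Suppose (1) holds with $M=m$ and $\theta=1/2$.

(a) If $f$ is a network of $n$ deterministic components, then $\Pr[h\ne f]\le(4n+2)\gamma$.

(b) If $f$ is a vote of weight $W$ over components, then $\Pr[h\ne f]\le 2W\gamma$.

(c) For arbitrary $f$ and every deterministic component $g$, we have $\mathrm{err}(h)\le\mathrm{err}(g)+4\gamma$.

*Proof.* For (b), note that $f-p\ge0$ where $f=1$ and $f-p\le0$ where $f=0$. Hence $|f-p|\le(f-p)s$ pointwise. Applying (1) to each term of $s$ gives $\mathbb E|f-p|\le W\gamma$. Since $h\ne f$ implies $|f-p|\ge1/2$, the claim follows.

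For (a), apply (b) to the complemented components with $s=1-2\sum_i(1-g_i)$, which has weight $2n+1$.

For (c), write
$$\mathrm{err}(h)-\mathrm{err}(g)=\mathbb E[(h-g)(1-2p)]-2\,\mathbb E[(h-g)(f-p)].$$
The first integrand is nonpositive by the definition of $h$. The second term has absolute value at most $4\gamma$ by (1). ∎

### 3.1 Circular Guarantees

Components may also influence one another through hidden wires. In a *feedback network*, machine $i$ has at most $m$ states and displays a label determined by its state. Its next state depends on its current state, the input letter, the current labels of at most $d$ neighbors, and its own coins.

A *guarantee* for machine $i$ is a deterministic automaton with at most $e$ states that reads the input and prescribes a label at each time $0,\dots,T$. A run is *safe* if every machine always displays its prescribed label. After a violation, faults may spread in any way.

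**Theorem 4.** The probability of a safe run on $w$ equals $\prod_i g_i(w)$ for components $g_i$ with at most $me^{d+1}+1$ states. They are deterministic if the machines are.

*Proof.* Let $g_i$ run machine $i$ with its neighbors' labels replaced by the prescribed ones, and reject if machine $i$ ever deviates. It needs the machine's state, the states of at most $d+1$ guarantees, and a sink.

Fix all coins. If the network run is safe, every machine receives the prescribed labels, so it follows its local run and that run accepts.

Conversely, suppose all local runs accept. The network and local states agree at time 0. If they agree at time $t$, then all labels in the network are the prescribed ones, so the states agree at time $t+1$. The network run is therefore safe.

The local runs use independent coins, so their acceptance probabilities multiply. ∎

Our results thus apply to the safety of feedback networks. The learner needs only the size bound, and does not need the wiring or the guarantees themselves.

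### 3.2 The Case of Random Components

A product of probabilities is not a vote. We approximate it by inclusion-exclusion, which is accurate when few components are expected to fail. The local guarantees certify that this is typically so wherever the forecast is not small.

**Theorem 5.** For any network $f=\prod_i g_i$, one can find with probability $1-\delta$ a forecast with $\mathbb E|f-p|\le\varepsilon$, in time
$$\mathrm{poly}(T,|\Sigma|,c,\log(1/\delta))\cdot(2nm)^{O(\log(2/\varepsilon))}.$$

*Proof.* Put $\theta=\varepsilon/4$, $L=\ln(2/\theta)$ and $K=\lceil 8L\rceil$. Apply Theorem 2 with
$$M=K(nm)^K,\qquad \gamma=\frac{\theta^2}{3Kn^K}.$$
Let $S=\sum_i(1-g_i)$, let $e_k$ be the $k$-th elementary symmetric polynomial in the numbers $1-g_i$, and let $B=\sum_{k<K}(-1)^ke_k$. Both $B$ and $S^K$ have rank at most $M$ and are bounded by $Kn^K$. For each of them, the right side of (1) is at most $\theta^2/3$. We also have $f\le\exp(-S)$, and Bonferroni's inequalities give
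$$|f-B|\le e_K\le S^K/K!.$$

Where $h=1$, we claim that
$$\tfrac\theta2S^K\le(p-f)S^K+2L^K.$$
If $S\ge L$, then $f\le\theta/2$ and so $p-f\ge\theta/2$. If $S<L$, the left side is at most $L^K$ and the right side is at least $L^K$. This proves the claim.

Multiply by $h$, take expectations and use (1). Since $L\ge1$,
$$\mathbb E[hS^K]\le\tfrac2\theta(1+2L^K)\le3\exp(L)L^K.$$
As $K\ge8L$, Stirling's bound gives $L^K/K!\le\exp(-K)$. Therefore
$$\mathbb E[h|f-B|]\le3\exp(-7L)\le\theta^2/3.$$
Using (1) twice more,
$$\mathbb E[h(f-p)^2]=\mathbb E[h(f-p)(f-B)]+\mathbb E[h(f-p)B]-\mathbb E[hp(f-p)]\le\theta^2.$$
By Cauchy–Schwarz, $\mathbb E[h|f-p|]\le\theta$.

Where $h=0$ we have $|f-p|\le(f-p)+2\theta$. So (1) gives $\mathbb E[(1-h)|f-p|]\le2\gamma+2\theta\le3\theta$. The two parts sum to at most $\varepsilon$. ∎

### 3.3 The Case of No Contract

The following variant of the classical hardness arguments shows that neither restriction can simply be dropped.

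**Theorem 6.** Suppose there are pseudorandom functions computable by circuits of logarithmic depth and bounded fan-in. Then no polynomial-time query learner achieves $\varepsilon=1/4$ and $\delta=1/10$ in either of these settings, even with binary letters and five states per machine:

(a) The target is a network, and $\mathcal D$ is uniform on the words accepted by another, known, network.

(b) $\mathcal D$ is uniform, and the target is a function of the final state of one machine in a feedback network with $d=1$.

The hypothesis follows from the decisional Diffie–Hellman assumption (Naor and Reingold 2004).

*Proof.* Let $F:\{0,1\}^\ell\to\{0,1\}$ be such a function with a random key. By Barrington (1989), every logarithmic-depth circuit has an oblivious branching program of width five and polynomial length. Pad the program with identity steps so that it reads its input in $r=\mathrm{poly}(\ell)$ complete passes. It is then a component that outputs $F(x)$ on the repeated word $x^r$.

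For (a), add $\ell$ components with four states each. The $j$-th checks that all positions congruent to $j$ modulo $\ell$ carry the same bit. Let $\mathcal D$ be uniform on the words they accept. The target equals $F(x)$ on $x^r$ and 0 elsewhere.

For (b), let a ring of $\ell$ one-bit registers load the first $\ell$ letters and then circulate them. One more machine runs the program on the label of the first register. The target is $F(w_1\cdots w_\ell)$.

In both cases a query can be answered with at most one call to $F$. A learner would predict $F$ at a fresh uniform point with probability at least $0.9\cdot0.75>2/3$. For a truly random function, this probability is at most $1/2+\mathrm{poly}(\ell)2^{-\ell}$. This contradicts pseudorandomness. ∎

### 3.4 The Complete Learner

Run the algorithm of Theorem 2 with $M=m$, $\theta=1/2$ and $\gamma=\varepsilon/(4n+2)$, and return $h$. By Theorem 3(a), **this solves Problem 1**. The bounds in Appendix A give
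$$\tilde O\big(|\Sigma|^2c^8m^4T^5n^{10}\varepsilon^{-10}\log(1/\delta)\big)$$
queries. We have not optimized the exponents. The learner never identifies which component caused a failure.

## 4 Case Studies

We give three mathematical applications. Each succeeds with probability $1-\delta$, at a cost polynomial in $\log(1/\delta)$.

### 4.1 Mining the Guarantees of a Black Box

A system need not be a network to have regular guarantees. We can learn one monitor that enforces all of them while rarely raising a false alarm.

**Corollary 1.** Let $f:\Sigma^T\to\{0,1\}$ be arbitrary. In time polynomial in the parameters of Problem 1, one can find $h$ with $\Pr[f=1,h=0]\le\varepsilon$ such that, for all deterministic components $g_1,\dots,g_n\ge f$,
$$\Pr[h=1\text{ and some }g_i=0]\le\varepsilon.$$

*Proof.* Take $M=m$, $\theta=\varepsilon/2$ and $\gamma=\varepsilon^2/(4n)$. By (1), $\mathbb E[f(1-h)]\le\theta+2\gamma\le\varepsilon$. Since $f(1-g_i)=0$, (1) also gives $\mathbb E[p(1-g_i)]\le\gamma$. Hence $\Pr[h=1,g_i=0]\le\gamma/\theta$. Sum over $i$. ∎

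### 4.2 Resource Budgets

Suppose each command consumes resources and each component enforces a budget. A budget is a halfspace
$$b(w)=\mathbf 1\Big[\sum_t\psi_t(w_t)\ge0\Big],$$
with arbitrary real functions $\psi_t$. We use a rounding argument of Meka and Zuckerman (2013).

**Lemma 1.** Under a product distribution, every halfspace differs with probability at most $\gamma$ from a deterministic component with at most $T/\gamma+1$ states.

*Proof.* The component stores a rounded partial sum. At time $t$, consider the sums obtainable from the stored values by reading one letter. Group them by their probability of eventual acceptance without further rounding, using half-open intervals of length $\gamma/T$. Round each sum down to the least in its group.

Lowering a sum can only shrink its set of accepted continuations. The lost set has measure below $\gamma/T$, by the grouping. Summing over the $T$ roundings proves the claim. ∎

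**Corollary 2.** Under any known product distribution on $\{0,1\}^T$, intersections of $n$ halfspaces are learnable from membership queries in time $\mathrm{poly}(T,n,1/\varepsilon)$. Votes of weight $W$ over halfspaces are learnable in time $\mathrm{poly}(T,W,1/\varepsilon)$.

*Proof.* Take $M=\lceil T/\gamma\rceil+1$ and $\theta=1/2$. By Lemma 1 and (1), every halfspace $b$ and its complement have correlation at most $2\gamma$ in absolute value with $f-p$. Repeat the proofs of Theorem 3(a) and (b) with $2\gamma$ in place of $\gamma$. ∎

A majority of $n$ halfspaces has weight $O(n)$, so the corollary covers depth-two majority circuits of polynomial size. For intersections, the best earlier bounds we know are $O((Tn/\varepsilon)^{n+1})$ with queries (Gopalan, Klivans and Meka 2012) and $T^{O(\log n/\varepsilon^2)}$ from uniform examples (Kane 2014).

### 4.3 One Budget with Corrupted Verdicts

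Let $\mathrm{opt}$ be the least error of any halfspace on an arbitrary labeling.

**Corollary 3.** With queries to the labeling, error $\mathrm{opt}+\varepsilon$ is achievable in time $\mathrm{poly}(T,1/\varepsilon)$. This holds under any known product distribution on $\{0,1\}^T$ and under the standard Gaussian distribution on $\mathbb R^T$.

*Proof.* On a finite product space, Lemma 1 and Theorem 3(c) give error $\mathrm{opt}+5\gamma$.

For the Gaussian, divide each axis into $q$ intervals of equal probability and treat the cells as words. To query a cell, sample a Gaussian point conditioned on that cell and query its label.

After reflecting axes, any given halfspace is monotone. The cells split into at most $Tq^{T-1}$ chains in direction $(1,\dots,1)$. In each chain, the halfspace is nonconstant on at most one open cell. Evaluating it at a fixed representative of each interval therefore changes it with probability at most $T/q$, and gives a halfspace over words. The total error is at most $\mathrm{opt}+T/q+5\gamma$. Take $q=\lceil2T/\varepsilon\rceil$ and $\gamma=\varepsilon/10$. ∎

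The Gaussian query learner of Diakonikolas et al. (2024) takes time $\mathrm{poly}(T)\,2^{\mathrm{poly}(1/\varepsilon)}$.

## 5 Related Work

From Kazemi et al. (2024) we take the use of automata as contracts. Our adversarial view of neighbors and our passage from local to global guarantees resemble theirs. Their subject is the synthesis of controllers. Theorem 4 is a simple instance of the circular reasoning used by them and by McMillan (1999).

Compositional automata learning has exploited separately visible outputs (Moerman 2018), disjoint alphabets (Labbaf et al. 2023), and direct access to components (Fujinami et al. 2025). Synchronizing systems are treated by Neele and Sammartino (2023), Henry et al. (2025), and Chen, Liu and Zhang (2026). This literature aims at exact models, for which Theorem 1 precludes a general polynomial time bound from system-level queries. Learners for multiplicity automata (Beimel et al. 2000) and sequence models (Liu and Moitra 2025; Golowich, Liu and Shetty 2025) need the whole target to have low rank, or nearly so. Theorem 2 restricts only the functions against which the forecast is tested.

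The successive truncation in Appendix A is the tensor-train decomposition (Oseledets 2011), also used in quantum tomography (Cramer et al. 2010). Bakshi et al. (2025) showed that such truncation approximately preserves overlap with every small matrix product state, even when the input state is arbitrary. That is the closest antecedent of Lemma 2. We estimate the required matrices from pairs of queries with a common suffix, as Goldreich and Levin (1989) and Kushilevitz and Mansour (1993) estimate Fourier weights.

The correction loop is standard in regularity lemmas, agnostic boosting and multicalibration (Trevisan, Tulsiani and Vadhan 2009; Feldman 2010; Hébert-Johnson et al. 2018). Theorem 3(b) is a form of the discriminator argument of Hajnal et al. (1993), and Theorem 3(c) follows Gopalan et al. (2023). Corollary 1 is a guarantee in the style of reliable learning (Kalai, Kanade and Mansour 2012).

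## 6 Conclusion

A network of deterministic automata can be learned from system-level verdicts in polynomial time whenever its inputs follow a small known contract. The argument needs only local guarantees that hold whatever the other components do.

The learner returns a predictor rather than the components, and it says nothing about behavior that is very rare under the contract. We do not know whether Theorem 5 can be made polynomial in $1/\varepsilon$, or whether samples from an unknown contract can replace its description.

## Appendix A: Proof of Theorem 2

We use the median-of-means bound: the mean of a variable with second moment at most 1 can be estimated within $\eta$, with failure probability $\delta'$, from $O(\eta^{-2}\log(1/\delta'))$ samples.

### A.1 From Contracts to Independent Seeds

The contract can make its $t$-th move by comparing a uniform number in $[0,1)$ with the cumulative probabilities of $\kappa_t(\cdot\mid q)$. The breakpoints for all $q$ divide $[0,1)$ into at most $A=c^2|\Sigma|$ nonempty intervals. Let $\Omega_t$ be this set of intervals, weighted by length. Let $\Omega=\prod_t\Omega_t$ carry the product measure.

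A seed $z\in\Omega$ determines a word $\Phi(z)$, which has law $\mathcal D$. If $g$ has rank at most $M$, then $g\circ\Phi$ has rank at most $cM$. To see this, fix a cut and write $g=\sum_{j\le M}a_j\otimes b_j$. Then
$$g(\Phi(x,y))=\sum_q\sum_{j\le M}\mathbf 1[x\text{ leads to }q]\;a_j(\Phi(x))\;b_j(\Phi_q(y)),$$
where $\Phi(x)$ is the emitted prefix and $\Phi_q(y)$ is the suffix emitted from state $q$.

Given $w$, we can sample $z$ conditioned on $\Phi(z)=w$ in polynomial time. First compute, backwards in $t$, the probability of emitting the rest of $w$ from each state. Then sample the seeds forwards with these weights. If $w\sim\mathcal D$, the sampled $z$ has the product law.

It therefore suffices to construct a function $p:\Omega\to[0,1]$ satisfying (1) for the target $F=f\circ\Phi$ and all tests of rank at most $cM$. The forecast on $w$ samples $z$ and returns $p(z)$. From here on, inner products and norms are those of $L^2$ under the product measure.

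### A.2 The Local Learner

**Lemma 2.** Let $\rho:\Omega\to[-1,1]$ be arbitrary. Suppose a query $z$ returns a fresh value in $[-1,1]$ with mean $\rho(z)$. Given an integer $R\ge1$, one can compute in time $\mathrm{poly}(T,A,R,\log(1/\delta'))$ an efficiently evaluable function $u$ with $\|u\|=1$ such that, with probability $1-\delta'$,
$$|\langle\rho,g\rangle|\le\Big(|\langle\rho,u\rangle|+\sqrt{3rT/R}\Big)\|g\|$$
for every $r$ and every $g$ of rank at most $r$.

*Proof.* **Construction.** We build spaces $U_t$ of functions of the first $t$ seeds, each with an orthonormal basis of at most $R$ functions. Let $U_0$ be the constants. Given $U_{t-1}$, put
$$V_t=U_{t-1}\otimes L^2(\Omega_t).$$
This space has dimension at most $AR$. Multiplying the basis of $U_{t-1}$ by the normalized indicators of the points of $\Omega_t$ gives an orthonormal basis $(v_a)$ of $V_t$.

Define a positive semidefinite form on $V_t$ by
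$$K_t(v,v')=\mathbb E_y\big[\langle v,\rho(\cdot,y)\rangle\,\langle v',\rho(\cdot,y)\rangle\big],$$
where $y$ consists of the last $T-t$ seeds. Bessel's inequality gives $\operatorname{tr}K_t\le\|\rho\|^2\le1$.

To estimate $K_t$, draw independent prefixes $x,x'$ and a suffix $y$. Let $Y,Y'$ be the answers to the queries $(x,y)$ and $(x',y)$. The variable
$$v_a(x)\,v_b(x')\,YY'$$
has mean $K_t(v_a,v_b)$ and second moment at most $\|v_a\|^2\|v_b\|^2=1$.

Thus $O(A^2R^4\log(2TAR/\delta'))$ fresh query pairs give a symmetric estimate $\hat K_t$ whose entries are all within $1/(AR^2)$, except with probability $\delta'/T$. Its error in operator norm is then at most $1/R$. Assume this holds for every $t$.

For $t<T$, let $U_t$ be spanned by the top $R$ eigenvectors of $\hat K_t$, or by all of them if there are fewer. Let $U_T$ be spanned by a top unit eigenvector $u$ of $\hat K_T$. Each basis is an explicit linear combination of the $v_a$, so $u(z)$ can be evaluated by $T$ matrix-vector products.

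**Discarded directions.** Let $W_t$ be the orthogonal complement of $U_t$ in $V_t$. For $t<T$, the $(R+1)$-st eigenvalue of $K_t$ is at most $1/R$, by the trace bound. The form $K_T$ has rank at most one, so its second eigenvalue is 0.

In both cases, Weyl's inequality shows that every discarded eigenvalue of $\hat K_t$ is at most $2/R$. Hence $K_t(v,v)\le3/R$ for every unit $v\in W_t$. By Cauchy–Schwarz, for every such $v$ and every unit function $b$ of the suffix,
$$|\langle\rho,v\otimes b\rangle|\le\sqrt{K_t(v,v)}\le\sqrt{3/R}. \tag{2}$$

**Summing over time.** Since $U_{t-1}\otimes L^2(\Omega_t)=U_t\oplus W_t$, induction on $t$ gives the orthogonal decomposition
$$L^2(\Omega)=\operatorname{span}(u)\ \oplus\ \bigoplus_{t=1}^T\big(W_t\otimes L^2(\Omega_{t+1}\times\dots\times\Omega_T)\big).$$
Write $g=\langle g,u\rangle u+\sum_t g^{(t)}$ accordingly. Then $\sum_t\|g^{(t)}\|^2\le\|g\|^2$.

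The projection that produces $g^{(t)}$ acts only on the first $t$ coordinates. So $g^{(t)}$ has rank at most $r$ at cut $t$. Its singular value decomposition has the form $\sum_{j\le r}\sigma_j\,v_j\otimes b_j$, with unit $v_j\in W_t$, unit $b_j$, and $\sum_j\sigma_j^2=\|g^{(t)}\|^2$. By (2),
$$|\langle\rho,g^{(t)}\rangle|\le\sqrt{3/R}\,\sum_j\sigma_j\le\sqrt{3r/R}\,\|g^{(t)}\|.$$
Finally, $\sum_t\|g^{(t)}\|\le\sqrt T\|g\|$ and $|\langle g,u\rangle|\le\|g\|$. Adding the terms proves the lemma. ∎

### A.3 Correcting the Forecast

Let $R=\lceil12cMT/\gamma^2\rceil$ and start with $p=0$. Each round proceeds as follows.

1. For each $\omega\in\{1,h,hp\}$, let $\rho=(F-p)\omega$. We can query $\rho$ by querying $F$, subtracting $p$ and multiplying by $\omega$.
2. For each of these, obtain $u$ from Lemma 2 and estimate $\alpha=\langle\rho,u\rangle$ within $\gamma/8$. The estimator has second moment at most $\|u\|^2=1$.
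3. If all three estimates have absolute value below $3\gamma/8$, stop.
4. Otherwise choose one that does not, let $\sigma$ be its sign, and replace $p$ by $p+\frac\gamma4\sigma\omega u$, clipped to $[0,1]$.

Suppose all estimates and all calls to Lemma 2 succeed. In an updating round, $\sigma\alpha\ge\gamma/4$ and $\|\omega u\|\le1$. Clipping cannot increase the distance to $F$. So the new forecast $p'$ satisfies
$$\|F-p'\|^2\le\|F-p\|^2-\frac\gamma2\,\sigma\alpha+\frac{\gamma^2}{16}\le\|F-p\|^2-\frac{\gamma^2}{16}.$$
The squared distance starts at most 1, so there are at most $16/\gamma^2$ updates. We cap the number of rounds accordingly and divide the failure probability $\delta$ among the calls. The forecast is evaluated at a seed by applying the updates in order, which takes polynomial time.

When the loop stops, $|\alpha|\le\gamma/2$ for each $\omega$. For any test $G$ of rank at most $cM$, Lemma 2 gives
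$$|\langle(F-p)\omega,G\rangle|\le\Big(\frac\gamma2+\sqrt{3cMT/R}\Big)\|G\|\le\gamma\|G\|_\infty.$$
Taking $G=g\circ\Phi$ proves (1). ∎

## Appendix B: Extension to Local Contracts

Suppose the input consists of $k$ independent tracks over $\Sigma$, each with its own known contract of $c$ states. Each component reads an unknown set of at most $d$ tracks. A single contract for all tracks could need $c^k$ states, but the learner can avoid forming it.

Construct seeds for each track as in A.1, and order the $kT$ seeds by time and then by track. A component can be simulated on this sequence by storing its own state, together with the contract states and latest letters of its $d$ tracks. As functions of the seeds, the component and its complement therefore have rank at most $m(c|\Sigma|)^d$.

Run A.3 with this bound in place of $cM$ and with $kT$ in place of $T$. At prediction time, sample the seeds of each track separately. The proof of Theorem 3 tests only against components and constants, so its conclusions hold. The running time is polynomial in $k$, $(c|\Sigma|)^d$ and the remaining parameters.
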